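# Learning from Unreliable Crowds with One Label per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Training labels are often bought from workers who each answer a few questions, and many of whom guess. The usual safeguards are repeated labeling and gold questions. Khetan, Lipton and Anandkumar (2018) asked how a fixed budget should be spent. Their theory favors labeling each example once, but only for accurate workers with long sessions. We answer the question for every worker population and session length in the Dawid–Skene model. When the true labels come from a finite class $\mathcal F$, the minimax number of workers for error $\varepsilon$ is $\Theta(\log|\mathcal F|/\Gamma(\varepsilon))$ for all sufficiently large classes, where $\Gamma$ is an explicit conditional mutual information. The constants depend only on the number of labels. The upper bound labels each example once, does not know the population, and judges workers by the mistakes of candidate predictors. The lower bound allows arbitrary non-adaptive redundancy, gold questions and a known population. When the true labels are themselves noisy, the answer reverses: redundancy can save a factor exponential in the session length.

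## 1 Introduction

Many supervised datasets in vision, language and medicine are annotated by crowds. Some workers are careful, while others give answers that carry no information, and the two kinds are not marked. A requester therefore shows the same example to several workers, or inserts gold questions with known answers. Both practices use budget that could have paid for new examples.

Khetan et al. (2018) raised two questions about this setting: how to learn best from such workers, and how to allocate the budget. Their risk bound favors one label per example when workers are correct with probability at least $0.825$. It requires each of the $N$ workers to give, on average, at least $2^{12}\log(2^6N/\delta)$ labels. Their experiments favor labeling once for much weaker crowds too. A comparison of upper bounds cannot explain this, and it says nothing about sessions too short to estimate any worker's quality.

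In this paper we resolve both questions at the level of statistical rates, for non-adaptive designs. Our starting point is the selector of Zhang et al. (2023). They observe that the hidden informative status of data can be replaced by a visible pseudo-label, namely whether a predictor makes a mistake. Their selector is a function of the features and is learned consistently from an accurate predictor. A selector over workers has one parameter per worker, so it cannot be learned consistently from short sessions. An accurate initial predictor may also cost more than the entire optimal budget.

We therefore let every candidate predictor train its own selector from its own mistakes. Only the selector trained by the true predictor has to be good, and for that predictor every example acts as a gold question. A hard selector is optimal up to logarithms in the one-coin model. A soft selector is optimal up to constants for arbitrary confusion matrices.

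The main technical step is an inequality comparing a wrong predictor with a partly erased copy of the true one. It makes the same information quantity appear in the upper and lower bounds. We also show that predictability of the true labels is essential to the conclusion.

## 2 Related work

**Learning from crowds.** The worker model is due to Dawid & Skene (1979). Sheng et al. (2008), Lin et al. (2014) and Cheng et al. (2022) study the value of repeated labels. Raykar et al. (2010) fit a classifier and worker parameters by joint likelihood. Dekel & Shamir (2009) prune workers who disagree with a classifier trained on all the data, an early use of mistakes as pseudo-labels. The closest work is Khetan et al. (2018). With $n$ labels and VC dimension $d$, they obtain excess risk of order $\sqrt{d/n}$, assuming long sessions and enough data for a first classifier that ignores worker quality. Their theorem permits a misspecified class, which we discuss after Theorem 4. Awasthi et al. (2017) and Heinecke & Reyzin (2019) give interactive algorithms that use repeated labels.

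**Sources of unknown quality.** For label aggregation without features, Karger et al. (2014) identify the mean squared skill as the relevant measure of a crowd. Ok et al. (2016) analyze an oracle that knows all labels but one. Hanneke & Kpotufe (2022) and Hanneke & Xu (2026) prove limits on adaptation when sources have different feature distributions.

**Information-theoretic tools.** Our information quantity is related to erasure entropy (Verdú & Weissman, 2008) and to the conditional informations of support recovery (Scarlett & Cevher, 2017). Samorodnitsky (2016) and Polyanskiy & Wu (2017) compare memoryless noise with erasures. Our Lemma 4 follows their coordinate-by-coordinate approach, but allows an arbitrary perturbation and charges for its divergence from memoryless noise. We also use mixture maximum likelihood (Kiefer & Wolfowitz, 1956), Shtarkov's (1987) normalizer, and estimation by pairwise tests (Birgé, 2006).

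## 3 Problem formulation

Logarithms are natural unless a base is shown.

**Definition 1 (Crowd Generative Process).** An item $x\sim P$ has true label $f^*(x)\in[K]$. Let $\mu$ be the law of $f^*(x)$, and let $\kappa=\min_a\mu(a)>0$. Each worker independently draws a confusion matrix $\mathsf C$ from a population $\pi$ and answers $m$ items. If their true labels are $t\in[K]^m$, the answers $y\in[K]^m$ have probability
$$W_\pi(y\mid t)=\mathbb E_{\mathsf C\sim\pi}\prod_{j=1}^m\mathsf C(y_j\mid t_j).$$

In the *one-coin model*, labels are $\pm1$ and a worker has a skill $s\in[0,1]$. Each answer is the true label with probability $s$ and a fair coin otherwise. This is the noise of Zhang et al. (2023), with informativeness attached to workers. In the *spammer–hammer model*, $s=1$ with probability $\alpha$ and $s=0$ otherwise.

**Definition 2 (Design).** From a pool of i.i.d. items, a design assigns $m$ distinct items to each of $N$ workers. It also picks $G$ gold items, whose true labels are revealed. Any item, gold or not, may go to any number of workers. These choices are independent of the features, labels and workers. The *label-once design* uses disjoint assignments and $G=0$.

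**Assumption 1.** The target $f^*$ belongs to a known class $\mathcal F$.

Write $n=Nm$ and $\mathrm{err}(f)=P(f\ne f^*)$. Renaming the classes and permuting the rows of the confusion matrices leaves the answers unchanged. We therefore also use $\mathrm{err}^\circ(f)$, the least error of $f$ after a permutation of its outputs. The one-coin model has no such ambiguity.

**Problem 1 (Label Once or Repeat).** Determine the number of workers needed for error $\varepsilon$ under the best design with $\pi$ known. Decide whether the label-once design attains it with $\pi$ unknown.

## 4 Our method

Both estimators use the label-once design. Worker $i$ supplies $(x_{ij},y_{ij})_{j\le m}$.

### 4.1 Selector loss for workers

Consider the one-coin model, and put
$$L=1+\lceil\log(Nm^2)\rceil,\qquad r=\lceil m/(50L)\rceil,\qquad m_0=m-r.$$
Let $M_i(f)$ count the disagreements between $f$ and the first $m_0$ answers of worker $i$.

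**Definition 3 (Worker Selector Loss).** For $g\in\{0,1\}^N$ and $\beta\ge0$, the selector loss of Zhang et al. (2023) on these answers is
$$\sum_{i=1}^N\Big[\beta\,g_i\,M_i(f)+(1-g_i)\big(m_0-M_i(f)\big)\Big].$$

A minimizer keeps worker $i$ exactly when $M_i(f)\le\tau$, where $\tau=\lfloor m_0/(1+\beta)\rfloor$. The best $\beta$ depends on $\pi$, so we try every threshold.

**Algorithm 1 (Select and Challenge).** Set $\Lambda=\log(4m|\mathcal F|/\delta)$.

1. For each challenger $f'\in\mathcal F$ and $\tau\in\{0,\dots,m_0\}$, keep the last $r$ answers of every worker with $M_i(f')\le\tau$.
2. For each $f\in\mathcal F$, let $V$ count the kept items on which $f\ne f'$. Let $A$ be the sum of $y_{ij}f'(x_{ij})$ over those items. Call $f$ *refuted* if $A>\sqrt{2V\Lambda}$.
3. Return a predictor that is never refuted, or any predictor if there is none.

### 4.2 Soft selector loss

To remove logarithmic losses, we average over selectors. If predictions $u$ disagree with a worker's answers $y$ in $M$ places, then for a one-coin population $\pi'$,
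$$W_{\pi'}(y\mid u)=2^{-m}\,\mathbb E_{g\sim\pi'}\exp\Big(-M\log\tfrac1{1-g}+(m-M)\log(1+g)\Big).$$
The exponent weighs mistakes against correct predictions, as in Definition 3, and $g=0$ abstains from the worker. This form extends to all confusion matrices.

**Definition 4 (Soft Selector Estimator).** Let $\Pi$ be a family of populations containing $\pi$, possibly the family of all populations. Define
$$S(u,y)=\sup_{\pi'\in\Pi}\prod_{i=1}^N W_{\pi'}(y_i\mid u_i),\qquad \widehat f\in\arg\max_{f\in\mathcal F}S(f(X),Y),$$
where $X,Y$ are the arrays of items and answers. The price of not knowing $\pi$ is
$$R=\max_u\log\sum_yS(u,y).$$

Lemma 2 gives $R\le q\log(N+1)$. Here $q=2$ for all spammer–hammer populations, $q=m+1$ for all one-coin populations, and $q=\binom{m+K^2-1}{m}$ for all populations.

## 5 Theoretical results

**Definition 5 (Masked Information).** Fix classes $a\ne b$ and $0<\varepsilon\le\kappa$. *Masking* replaces each label $c\in\{a,b\}$ by $\star$ independently with probability $\varepsilon/\mu(c)$, and leaves the other labels alone. Let $T\sim\mu^m$ and $Y\sim W_\pi(\cdot\mid T)$, and let $\widetilde T$ be the masked copy of $T$. Define
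$$\Gamma_{ab}(\varepsilon)=I(T;Y\mid\widetilde T),\qquad \Gamma(\varepsilon)=\min_{a\ne b}\Gamma_{ab}(\varepsilon).$$

Each position is masked with probability $2\varepsilon$. Given $\widetilde T$, the masked labels are independent and uniform on $\{a,b\}$. Thus $\Gamma$ measures what one worker reveals about a small fraction of a session when the rest of it is gold.

**Main Result (Informal).** Error $\varepsilon$ is attainable when $N\Gamma(\varepsilon)$ is of order $\log|\mathcal F|$, and in the worst case no sooner. Labeling once attains this without knowledge of the crowd.

We state the results for finite classes. Appendix B treats VC classes.

**Theorem 1 (Soft Selector Risk Bound).** Let Assumption 1 hold, let $\delta\in(0,1)$ and $\varepsilon\le\kappa/(4K)$, and suppose
$$N\Gamma(\varepsilon)\ge 8\log|\mathcal F|+4R+4\Big(2+\frac{m\varepsilon}{\kappa}\Big)\log\frac{K^2}{\delta}.$$
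Then $\mathrm{err}^\circ(\widehat f)\le4K(K-1)\varepsilon$ with probability at least $1-\delta$. If $\Pi$ consists of one-coin populations, the same bound holds for $\mathrm{err}(\widehat f)$.

**Remark 1.** The usual Hellinger analysis of maximum likelihood is insufficient when $m\varepsilon\gg1$. In the spammer–hammer model, one worker's answers under any two targets have affinity at least $1-\alpha$. That analysis credits a worker with $O(\alpha)$, whereas $\Gamma(\varepsilon)\asymp\alpha m\varepsilon$ for long sessions. We compare every bad predictor with a common random benchmark, so the fluctuations of the crowd stay outside the union bound over $\mathcal F$.

When sessions are long, $R$ can exceed $\log|\mathcal F|$. The hard selector avoids this term.

**Theorem 2 (Hard Selector Risk Bound).** There is a universal constant $C$ such that the following holds in the one-coin model under Assumption 1. If $\varepsilon\le\kappa$ and
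$$N\Gamma(\varepsilon)\ge CL^2\Big(\log\frac{4m|\mathcal F|}{\delta}+m\varepsilon\log\frac4\delta\Big),$$
then Algorithm 1 has error at most $\varepsilon$ with probability at least $1-\delta$.

For constant $\delta$, the last term matters only when a single worker labels more than $\log|\mathcal F|/\varepsilon$ items, which is the whole noise-free sample size.

**Theorem 3 (Lower Bound for Every Design).** Fix $\pi,m,\mu$, an even $d\ge32$, and $\varepsilon\le\kappa/2$. There are a class $\mathcal F$ of size $2^d$ and a distribution $P$ with the following property. Suppose a design and a learner that know $\pi$ and $P$ achieve $\mathrm{err}^\circ\le\varepsilon/4$ with probability at least $1/2$, for every $f^*\in\mathcal F$ with label law $\mu$. Then
$$N\Gamma(\varepsilon)+2\varepsilon G\ge d/20.$$
For $K=2$, the same holds for any class of VC dimension at least $d+2$.

Gold items thus count only as clean training examples. Using them to test workers adds nothing to the bound.

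**Corollary 1 (Labeling Once Is Optimal).** Let $\varepsilon\le\kappa/8$ and $\Gamma(\varepsilon)>0$, and let $d\ge32$ be even. Consider the goal $\mathrm{err}^\circ\le\varepsilon$ on all classes of size at most $2^d$.

1. Every design with $G\le d/(320\varepsilon)$ needs $N\ge d/(160\,\Gamma(\varepsilon))$ to succeed with probability $1/2$.
2. Labeling once with $N=\lceil40K^2d/\Gamma(\varepsilon)\rceil$ succeeds with probability $1-\delta$, provided
$$d\ge R+(2+m\varepsilon/\kappa)\log(K^2/\delta).$$

The proviso holds for all large $d$, since $R$ grows only logarithmically in $d$. There is no threshold on worker quality or session length.

In the one-coin model the rate has a simple form. Let $\widehat s_j$ be the posterior mean of a worker's skill after $j$ gold questions, and put $J_j=\mathbb E\,\widehat s_j^{\,2}$.

**Corollary 2 (Label Complexity).** In the one-coin model, under the conditions of Corollary 1 and with $\varepsilon\le1/(2m)$, the optimal total number of labels is $\Theta\big(d/(\varepsilon J_{m-1})\big)$. For spammers and hammers it is
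$$\Theta\left(\frac{d}{\varepsilon\,\min\{\alpha,\ \alpha^22^m\}}\right).$$

So each extra question per session roughly halves the total cost, until $m\approx\log_2(1/\alpha)$. From then on the cost is within a constant of the cost when the hammers are known. This session length does not grow with the number of workers.

Our last result shows that Assumption 1 cannot be dropped.

**Theorem 4 (Redundancy Helps When the Truth Is Noisy).** Let $K=2$ and $\mu$ be uniform. Suppose each item's true label is $f^*(x)$, flipped independently with probability $\eta\in(0,1/2)$, and workers respond to this true label. Put $h=1-2\eta$. Take spammers and hammers with $m\ge4$ and $\alpha=2^{3-m}$. Let $d\ge\max\{m,32\}$ be even and $\varepsilon\le1/16$. Consider the goal $P(\widehat f\ne f^*)\le\varepsilon$, with probability $2/3$, on all classes of size at most $2^d$. Labeling once needs at least
$$\frac cm\Big(\frac2{1+h^2}\Big)^m$$
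times as many workers as a design with repeated labels and no gold. Here $c>0$ is universal.

The theorem of Khetan et al. allows the best predictor to have risk up to $1/4$. By Theorem 4, their conclusion does not extend to all crowds and designs at that level of generality.

## 6 Conclusion and Future Work

When the class contains the truth, a predictor's mistakes can replace repeated labels and gold questions, for any crowd and any session length. The masked information gives the optimal cost. When the truth is noisy, redundancy can be worth a factor polynomial in $1/\alpha$.

These results are statistical. Both estimators search over $\mathcal F$, and we do not know whether a few calls to an ERM oracle suffice. Designs that inspect features or dismiss workers early lie outside our lower bound. It also remains to decide how much of the term $R$ is necessary for general confusion matrices.

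## References

- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.
- P. Awasthi, A. Blum, N. Haghtalab and Y. Mansour. Efficient PAC learning from the crowd. *COLT*, 2017.
- L. Birgé. Model selection via testing. *Annales de l'IHP Probabilités et Statistiques*, 2006.
- C. Cheng, H. Asi and J. Duchi. How many labelers do you have? arXiv:2206.12041, 2022.
- A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.
- O. Dekel and O. Shamir. Vox populi: Collecting high-quality labels from a crowd. *COLT*, 2009.
- L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.
- S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.
- S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. *ICML*, 2026.
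- S. Heinecke and L. Reyzin. Crowdsourced PAC learning under classification noise. arXiv:1902.04629, 2019.
- D. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.
- A. Khetan, Z. Lipton and A. Anandkumar. Learning from noisy singly-labeled data. *ICLR*, 2018.
- J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 1956.
- C. Lin, Mausam and D. Weld. To re(label), or not to re(label). *HCOMP*, 2014.
- J. Ok, S. Oh, J. Shin and Y. Yi. Optimality of belief propagation for crowdsourced classification. *ICML*, 2016.
- Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
- V. Raykar et al. Learning from crowds. *JMLR*, 2010.
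- A. Samorodnitsky. On the entropy of a noisy function. *IEEE Transactions on Information Theory*, 2016.
- J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models. *IEEE Transactions on Information Theory*, 2017.
- V. Sheng, F. Provost and P. Ipeirotis. Get another label? *KDD*, 2008.
- Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- S. Verdú and T. Weissman. The information lost in erasures. *IEEE Transactions on Information Theory*, 2008.
- Y. Zhang, S. Zheng, M. Dalirrooyfard, P. Wu, A. Schneider, A. Raj, Y. Nevmyvaka and C. Chen. Learning to abstain from uninformative data. arXiv:2309.14240, 2023.

## A Details of the Theoretical Results

### A.1 Preliminaries

Write $W=W_\pi$. Let $\widetilde W(y\mid\tilde t)$ be the average of $W(y\mid t)$ over all ways of filling the stars of $\tilde t$ with $a$ or $b$. This is the conditional law of $Y$ given $\widetilde T$, so
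$$\Gamma_{ab}(\varepsilon)=\mathbb E\,\mathrm{KL}\big(W(\cdot\mid T)\,\|\,\widetilde W(\cdot\mid\widetilde T)\big).\tag{1}$$
We write $W^N$ and $\widetilde W^N$ for the products over workers.

**Lemma 1.**

(i) If $k$ is a positive integer and $k\varepsilon\le\kappa$, then $\Gamma(k\varepsilon)\le k\Gamma(\varepsilon)$. Also $\Gamma(\varepsilon)\le2m\varepsilon$.

(ii) In the one-coin model, $\Gamma(\varepsilon)\le2m\varepsilon J_{m-1}$. If $2m\varepsilon\le1$, then $\Gamma(\varepsilon)\ge m\varepsilon J_{m-1}/2$.

*Proof.* (i) Mask at level $k\varepsilon$, and give each masked position an independent uniform color in $[k]$. Given $\widetilde T$ and the colors, the $k$ blocks of hidden labels are independent. By the chain rule, their information about $Y$ is at most the sum of the information of each block given all the others. Hiding one block is masking at level $\varepsilon$, so each term equals $\Gamma_{ab}(\varepsilon)$. Now minimize over pairs. The second claim follows from $H(T\mid\widetilde T)=2m\varepsilon\log2$.

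(ii) The variables $Z_j=Y_jT_j$ are exchangeable and independent of $T$. Given $\widetilde T$ with $k$ stars, the answers at the stars are uniform and independent of the other answers. The conditional information is therefore
$$k\log2+H(Z_{1:m-k})-H(Z_{1:m})=\sum_{j=m-k}^{m-1}\big(\log2-H(Z_{j+1}\mid Z_{1:j})\big).$$
A sign with mean $z$ has entropy between $\log2-z^2$ and $\log2-z^2/2$. Hence the $j$th summand lies in $[J_j/2,J_j]$. The sequence $J_j$ is nondecreasing because $\widehat s_j$ is a martingale. Finally, $k\sim\mathrm{Bin}(m,2\varepsilon)$ has mean $2m\varepsilon$, and $\mathbb P(k\ge1)\ge m\varepsilon$ when $2m\varepsilon\le1$. ∎

**Lemma 2.** We have $R\le q\log(N+1)$ for the three values of $q$ in Section 4.2.

*Proof.* The value $W_{\pi'}(y_i\mid u_i)$ depends only on the $K\times K$ table counting the pairs $(u_{ij},y_{ij})$. There are $\binom{m+K^2-1}{m}$ tables. In the one-coin model it depends only on the number of mistakes, which takes $m+1$ values.

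Fix $u$, and group the arrays $y$ by the histogram of this statistic over workers. There are at most $(N+1)^q$ groups. For each $\pi'$, the likelihood is constant on a group, so it is at most the reciprocal of the group's size. Thus $S$ sums to at most one on each group.

For spammers and hammers, condition on the number of hammers. Every likelihood is then a convex combination of the same $N+1$ probability laws, and $S$ is at most their sum. ∎

### A.2 Proof of the Lower Bound (Theorem 3)

Choose $a,b$ attaining $\Gamma(\varepsilon)$. The domain has $K$ anchors $v_1,\dots,v_K$ and $d$ light points. The class consists of all $f$ with $f(v_c)=c$ and with values in $\{a,b\}$ on the light points. For $K=2$, any shattered set of size $d+2$ supports these functions.

Give each light point mass $2\varepsilon/d$. Give $v_c$ mass $\mu(c)-\varepsilon$ if $c\in\{a,b\}$, and $\mu(c)$ otherwise. Draw the target's labeling $\sigma$ of the light points uniformly among those with exactly $d/2$ labels $a$.

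For an item, let $\widetilde T=\star$ if it is light, and let $\widetilde T$ be its known label otherwise. This is a function of the features alone. For every $\sigma$, the pairs $(T,\widetilde T)$ of one worker's items have exactly the law in Definition 5.

The features and the design are independent of $\sigma$. Given them, compare the observations with the following reference law, which does not depend on $\sigma$. Workers answer independently according to $\widetilde W(\cdot\mid\widetilde T_i)$. Light gold items get independent uniform labels in $\{a,b\}$, and the other gold items get their known labels. Mutual information is at most the average divergence from any such reference. Given $\sigma$ and the features, workers are independent even if they share items. So (1) gives
$$I(\sigma;\text{data})\le N\Gamma(\varepsilon)+2\varepsilon G\log2.\tag{2}$$

Each anchor has mass at least $\varepsilon$. If $\mathrm{err}^\circ\le\varepsilon/4$, the best permutation of the output must label all anchors correctly, so the output determines it. The permuted output then differs from $\sigma$ on at most $d/8$ light points.

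There are at least $2^d/(d+1)$ balanced labelings. By Hoeffding's inequality, a fixed output therefore succeeds for at most a fraction $(d+1)e^{-9d/32}\le e^{-5d/32}$ of them. Fano's inequality gives
$$I(\sigma;\text{data})\ge\tfrac12\cdot\tfrac{5d}{32}-\log2\ge\tfrac d{20}.$$
Together with (2), this proves the theorem. ∎

### A.3 Proof of the Soft Selector Bound (Theorem 1)

Let $\omega$ be a law on $[K]^2$ with first marginal $\mu$. Write $\mu'$ for its second marginal and $Q(u\mid t)=\omega(t,u)/\mu(t)$. Say that $\omega$ *merges* $a$ and $b$ if
$$\omega(a,u_0)\ge4\varepsilon\quad\text{and}\quad\omega(b,u_0)\ge4\varepsilon\qquad\text{for some }u_0.$$
A predictor $f$ merges them if the law of $(f^*(x),f(x))$ does. Let $\widetilde\mu$ be the law of one symbol drawn from $\mu$ and then masked.

In this subsection $T,U,Y$ are arrays over all $n$ items. Define the benchmark
$$B_{ab}(t,y)=\exp\Big(\mathbb E\big[\log\widetilde W^N(y\mid\widetilde T)\,\big|\,T=t\big]\Big),$$
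where the expectation is over the masking only. It is positive whenever $W^N(y\mid t)>0$.

**Lemma 3 (Benchmark Inequality).** Suppose $\omega$ merges $a$ and $b$. Let $(T,U)\sim\omega^n$, and draw $Y\sim W^N(\cdot\mid T)$ independently of $U$ given $T$. Then
$$\mathbb E\sqrt{S(U,Y)/B_{ab}(T,Y)}\le e^{R/2}.\tag{3}$$

*Proof.* Let $\mathbb P$ be the law of $(T,U,Y)$, and abbreviate $B=B_{ab}$. We may assume that the expectation is positive. Let $\nu$ have density proportional to $\sqrt{S/B}$ with respect to $\mathbb P$. Then
$$2\log\mathbb E\sqrt{S/B}=\mathbb E_\nu\log(S/B)-2\,\mathrm{KL}(\nu\|\mathbb P).\tag{4}$$
Extend both laws by masking $T$ with fresh randomness, so that $\mathbb E_\nu\log B=\mathbb E_\nu\log\widetilde W^N(Y\mid\widetilde T)$. Put
$$\rho=\mathbb E_\nu\,\mathrm{KL}\big(\nu_{U\mid T,Y}\,\|\,Q^n(\cdot\mid T)\big).$$
Jensen's inequality gives $\mathbb E_\nu\log\frac{S(U,Y)}{\nu(Y\mid U)}\le R$. Hence
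$$\begin{aligned}
\mathbb E_\nu\log S&\le R+\mathbb E_\nu\log\nu(Y)+I_\nu(U;Y)\\
&\le R+\mathbb E_\nu\log\nu(Y)+\mathbb E_\nu\mathrm{KL}\big(\nu_{U\mid Y}\|(\mu')^n\big)\\
&\le R+\mathbb E_\nu\log\nu(Y)+\mathbb E_\nu\mathrm{KL}\big(\nu_{\widetilde T\mid Y}\|\widetilde\mu^{\,n}\big)+2\rho.
\end{aligned}$$
The last step is Lemma 4, applied for each value of $Y$. Subtract $\mathbb E_\nu\log B$ and use data processing:
$$\begin{aligned}
\mathbb E_\nu\log(S/B)&\le R+2\rho+\mathrm{KL}(\nu_{\widetilde T,Y}\|\mathbb P_{\widetilde T,Y})\\
&\le R+2\rho+\mathrm{KL}(\nu_{T,Y}\|\mathbb P_{T,Y}).
\end{aligned}$$
By the chain rule, $\mathrm{KL}(\nu\|\mathbb P)=\rho+\mathrm{KL}(\nu_{T,Y}\|\mathbb P_{T,Y})$. So the right side of (4) is at most $R$. ∎

We now prove the theorem. Write $\Gamma=\Gamma(\varepsilon)$ and $T=f^*(X)$.

**The target exceeds every benchmark.** For a pair $a,b$, we have $\log\big(W^N(Y\mid T)/B_{ab}\big)=\sum_i\iota_i$, where
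$$\iota_i=\mathbb E\left[\log\frac{W(Y_i\mid T_i)}{\widetilde W(Y_i\mid\widetilde T_i)}\,\middle|\,T_i,Y_i\right].$$
These variables are i.i.d. with mean $\Gamma_{ab}(\varepsilon)\ge\Gamma$. Jensen's inequality gives $\mathbb Ee^{-\iota_i}\le\mathbb E[\widetilde W/W]\le1$. When there are $k$ stars, $\widetilde W\ge2^{-k}W$. Each position is masked with probability at most $\varepsilon/\kappa$ given $T_i$, so $\iota_i\le m\varepsilon/\kappa$.

Apply Lemma 5 and a union bound over the at most $K^2/2$ pairs. With probability at least $1-\delta/2$,
$$S(T,Y)\ge W^N(Y\mid T)\ge e^{N\Gamma/4}B_{ab}(T,Y)\quad\text{for all }a\ne b.\tag{5}$$

**Merging predictors fall below their benchmarks.** If $f$ merges $a$ and $b$, Lemma 3 applies to $U=f(X)$. By Markov's inequality,
$$\mathbb P\big(S(f(X),Y)\ge e^{N\Gamma/4}B_{ab}\big)\le e^{R/2-N\Gamma/8}\le\frac{\delta}{2|\mathcal F|}.$$
Fix one merged pair for each such $f$ and take a union bound. With probability at least $1-\delta$, the maximizer $\widehat f$ merges no pair.

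**A predictor that merges no pair is accurate.** For each class $a$, some $u(a)$ has $P(f^*=a,\widehat f=u(a))\ge\kappa/K\ge4\varepsilon$. Since no pair is merged, $a\mapsto u(a)$ is a permutation, and each of the other $K(K-1)$ cells has mass below $4\varepsilon$. Thus $\mathrm{err}^\circ(\widehat f)<4K(K-1)\varepsilon$.

**The sign in the one-coin model.** Here $S(u,y)$ is a coordinatewise nondecreasing function of the signs $u_{ij}y_{ij}$. Suppose $\mathrm{err}(f)\ge1/2$. Given the skills, the signs $f(x_{ij})y_{ij}$ are independent with means $(1-2\,\mathrm{err}(f))s_i\le0$. Comparison with uniform signs gives $\mathbb ES(f(X),Y)\le2^{-n}e^R$. Jensen's inequality gives
$$\mathbb E[1/B_{ab}]\le\mathbb E\big[1/\widetilde W^N(Y\mid\widetilde T)\big]\le2^n.$$
By Cauchy–Schwarz, (3) holds for this $f$ too, so the same union bound excludes it. Hence $\mathrm{err}(\widehat f)<1/2$, and $\mathrm{err}(\widehat f)=\mathrm{err}^\circ(\widehat f)$. ∎

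### A.4 Proof of the Hard Selector Bound (Theorem 2)

**The target is not refuted.** Take $f=f^*$, and fix $f'$ and $\tau$. Condition on all features, all skills, and each worker's first $m_0$ answers. Then $A$ is a sum of $V$ independent signs with nonpositive means. By Hoeffding's inequality, a refutation has probability at most $e^{-\Lambda}$. There are at most $m|\mathcal F|$ choices of $(f',\tau)$, so the total probability is at most $\delta/4$.

**The target has a good selector.** Splitting $[0,1]$ into dyadic intervals gives
$$J_{m_0}\le4^{-L}+4\sum_{l=1}^L4^{-l}\,\mathbb P(\widehat s_{m_0}\ge2^{-l}).$$
So for some $\lambda=2^{-l}$ and $p=\mathbb P(\widehat s_{m_0}\ge\lambda)$, we have $J_{m_0}\le e^{-L}+4L\lambda^2p$. Lemma 1(ii), Lemma 6 and $m\le50Lr$ now give
$$N\Gamma(\varepsilon)\le2Nm\varepsilon\big(12L\lambda^2p+4me^{-L}\big)\le1200L^2\,\varepsilon rNp\lambda^2+4.$$
For a large enough $C$, the hypothesis therefore implies
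$$\varepsilon rNp\lambda^2\ge128\Lambda,\qquad Np\lambda\ge8\log(4/\delta).\tag{6}$$

Replacing a correct answer by a mistake multiplies the likelihood of $s$ by $(1-s)/(1+s)$, which decreases in $s$. So $\widehat s_{m_0}$ is nonincreasing in the number of mistakes. For some $\tau$, the event $\{\widehat s_{m_0}\ge\lambda\}$ is thus $\{M_i(f^*)\le\tau\}$.

Let $\mathcal I$ be the set of workers kept by $f^*$ at this threshold. Each worker has $\mathbb P(i\in\mathcal I)=p$ and $\mathbb E[s_i\mathbf 1\{i\in\mathcal I\}]\ge p\lambda$. By (6) and Chernoff bounds, with probability at least $1-\delta/2$,
$$|\mathcal I|\le2Np,\qquad\sum_{i\in\mathcal I}s_i\ge Np\lambda/2.\tag{7}$$

**The target refutes every bad predictor.** Condition on the skills and on $\mathcal I$, and assume (7). Fix $f$ with $\Delta=\mathrm{err}(f)>\varepsilon$. Take $f'=f^*$ and $\gamma=\lambda/16$. The kept answers are independent. One from a worker of skill $s$ contributes to $\mathbb Ee^{-\gamma A+\gamma^2V/2}$ the factor
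$$1+\Delta\Big(e^{\gamma^2/2}(\cosh\gamma-s\sinh\gamma)-1\Big)\le\exp\big(\Delta(2\gamma^2-s\gamma)\big).$$
By (7) and (6), the product of these factors is at most
$$\exp\big(\Delta rNp(4\gamma^2-\gamma\lambda/2)\big)=\exp(-\Delta rNp\lambda^2/64)\le e^{-2\Lambda}.$$
So $\gamma A-\gamma^2V/2>\Lambda$ except with probability $e^{-\Lambda}$. In that case
$$A>\Lambda/\gamma+\gamma V/2\ge\sqrt{2V\Lambda},$$
and $f$ is refuted. The union bound over $f$ costs at most $\delta/4$, so the total failure probability is at most $\delta$. ∎

### A.5 Proofs of the Corollaries

For part 1 of Corollary 1, apply Theorem 3 at level $4\varepsilon$. With Lemma 1(i), it gives $4N\Gamma(\varepsilon)+8\varepsilon G\ge d/20$, and $8\varepsilon G\le d/40$.

For part 2, put $\varepsilon'=\varepsilon/(4K^2)$. Lemma 1(i) gives
$$N\Gamma(\varepsilon')\ge\frac{N\Gamma(\varepsilon)}{4K^2}\ge10d\ge8d\log2+4d.$$
So Theorem 1 applies at level $\varepsilon'$.

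Corollary 2 follows from Corollary 1 and Lemma 1(ii). For spammers and hammers, $\widehat s_j$ vanishes unless all $j$ answers are correct. Hence
$$J_j=\frac{\alpha^2}{\alpha+(1-\alpha)2^{-j}}.$$
The denominator lies between $\max\{\alpha,2^{-j}\}$ and twice that value. ∎

### A.6 Proof of Theorem 4

**Labeling once.** Each flip of a true label affects only one answer. The data thus have the law of Definition 1 for a one-coin population with skill $h$ with probability $\alpha$, and skill $0$ otherwise. Let $p_h$ be the law of $m-1$ independent signs with mean $h$. Since $\alpha\le1/2$,
$$J_{m-1}=\sum_z\frac{(\alpha h\,p_h(z))^2}{\alpha p_h(z)+(1-\alpha)2^{1-m}}\le2\alpha^2h^2(1+h^2)^{m-1}.$$
Theorem 3 at level $4\varepsilon$ and Lemma 1(ii) give
$$N\ge\frac{d}{320\,\varepsilon m\alpha^2h^2(1+h^2)^{m-1}}.\tag{8}$$

**Repeating.** Give every worker the same $m-1$ items and one private item. Keep the workers whose answers on the shared items form the most common pattern.

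A worker gives the true pattern with probability at least $\alpha$, and any other fixed pattern with probability at most $2^{1-m}=\alpha/4$. By Chernoff bounds, except with probability $2^me^{-\alpha N/12}$, the true pattern appears more than $\alpha N/2$ times and no other pattern does.

Condition on the shared true labels and answers, on this event. The kept workers are independently hammers, with a common probability of at least $4/5$. Their private labels are therefore i.i.d., and agree with $f^*$ with probability $(1+s)/2$ for some $s\ge4h/5$.

Minimize the empirical error on these $k>\alpha N/2$ labels. By a Chernoff bound, a predictor with error above $\varepsilon$ does at least as well as $f^*$ with probability at most
$$\Big(1-\varepsilon\big(1-\sqrt{1-s^2}\big)\Big)^k\le e^{-k\varepsilon s^2/2}.$$
Since $d\ge m$, a union bound shows that $N=O(d/(\alpha h^2\varepsilon))$ suffices. Divide (8) by this quantity and substitute $\alpha=2^{3-m}$. ∎

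## B Extension to VC Classes

We assume the usual measurability conditions.

**Theorem 5 (Risk Bound for VC Classes).** Let $K=2$, and let Assumption 1 hold for a class of VC dimension $d$ with $1\le d\le n$. Let $\varepsilon\le\kappa/32$. There is a universal constant $C$ such that if
$$N\Gamma(\varepsilon)\ge C\Big(d\log\frac{en}d+R+\Big(1+\frac{m\varepsilon}\kappa\Big)\log\frac2\delta\Big),$$
then $\mathrm{err}^\circ(\widehat f)\le32\varepsilon$ with probability at least $1-\delta$.

*Proof.* We use the relative deviation bound of Anthony & Shawe-Taylor (1993). For a family of sets with growth function $\mathcal B$, the probability that some set of mass at least $p$ has empirical mass below half its mass is at most $4\mathcal B(2n)e^{-np/16}$.

By Lemma 1(i), $n\varepsilon\ge N\Gamma(\varepsilon)/2$. So, by Sauer's lemma and a Chernoff bound, the following hold with probability at least $1-\delta/4$:

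- Every set $\{f^*=t,f=u\}$ of mass at least $16\varepsilon$ has empirical mass at least $8\varepsilon$.
- Each class $t$ has empirical mass at most $2\mu(t)$.

Call $f$ *bad* if, for some $u$, both sets $\{f^*=t,f=u\}$ have mass at least $16\varepsilon$. On the event above, the empirical conditional law $\widehat Q_f(u\mid t)$ of a bad predictor makes $\mu(t)\widehat Q_f(u\mid t)$ merge the two classes. Let $\mathcal Q$ be the set of kernels with this merging property that arise from $2\times2$ count tables with total $n$. Then $|\mathcal Q|\le(n+1)^3$.

Shuffle the features uniformly among positions with the same true label. This preserves the joint law of the data. Condition on $T$, $Y$ and the unshuffled features. The class induces at most $(en/d)^d$ labelings of those features. After the shuffle, each becomes uniform over the arrays $U$ that have its count table with $T$.

If its empirical kernel is $Q$, then $Q^n(\cdot\mid T)$ is constant on that set of arrays. It gives the set mass at least $(n+1)^{-2}$, because a binomial with an integer mean has its mode there. So the uniform law is at most $(n+1)^2Q^n(\cdot\mid T)$.

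Sum $\sqrt{S(U,Y)/B_{ab}(T,Y)}$ over the labelings whose kernel lies in $\mathcal Q$. Bound the conditional expectation of each term by a sum over all $Q\in\mathcal Q$, and apply Lemma 3. The expected total is at most
$$(en/d)^d(n+1)^5e^{R/2}\le(en/d)^{6d}e^{R/2}.$$
By Markov's inequality, with probability at least $1-\delta/4$, all these labelings score below $e^{N\Gamma(\varepsilon)/4}B_{ab}$. Event (5) has probability at least $1-\delta/2$. On all three events, $\widehat f$ is not bad. The permutation argument of Section A.3, with $16\varepsilon$ in place of $4\varepsilon$, gives the claim. ∎

## C Technical Lemmas

**Lemma 4 (Perturbation Versus Masking).** Suppose $\omega$ merges $a$ and $b$. Let $(T,U)$ have any law $\nu\ll\omega^n$, and obtain $\widetilde T$ by masking $T$ with fresh randomness. Then
$$\mathrm{KL}\big(\nu_U\|(\mu')^n\big)\le\mathrm{KL}\big(\nu_{\widetilde T}\|\widetilde\mu^{\,n}\big)+2\,\mathbb E_\nu\mathrm{KL}\big(\nu_{U\mid T}\,\|\,Q^n(\cdot\mid T)\big).$$

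*Proof.* Write $D(\cdot)$ for the divergence of a collection of coordinates from the matching product of $\mu$, $\mu'$ and $\widetilde\mu$. Write $D(\cdot\mid\cdot)$ for its conditional version.

*One coordinate.* Let $\theta=d\nu/d\omega$, $\phi=d\nu_T/d\mu$ and $\psi=d\nu_U/d\mu'$. Both $\phi(t)\omega(t,u)$ and $\psi(u)\omega(t,u)$ are probability laws. Let $\rho$ and $\rho'$ be the divergences of $\nu$ from them, respectively. Then $\rho$ is the conditional divergence in the statement, and
$$\mathrm{KL}(\nu\|\omega)=D(T)+\rho=D(U)+\rho'.\tag{9}$$
We use $\mathrm{KL}(p\|p')\ge\sum(\sqrt p-\sqrt{p'})^2$ and keep only the cells $(a,u_0)$ and $(b,u_0)$. This gives
$$\begin{aligned}
\rho+\rho'&\ge4\varepsilon\sum_{c\in\{a,b\}}\Big[\big(\sqrt{\theta(c,u_0)}-\sqrt{\phi(c)}\big)^2+\big(\sqrt{\theta(c,u_0)}-\sqrt{\psi(u_0)}\big)^2\Big]\\
&\ge\varepsilon\big(\sqrt{\phi(a)}-\sqrt{\phi(b)}\big)^2.
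\end{aligned}$$
The last step is Cauchy–Schwarz, since the four differences, with suitable signs, sum to $\sqrt{\phi(a)}-\sqrt{\phi(b)}$.

Masking keeps the density $\phi$ on unmasked symbols. It gives $\star$, which has reference mass $2\varepsilon$, the density $(\phi(a)+\phi(b))/2$. The two-point inequality of Gross (1975) states that for $x,y\ge0$,
$$x\log x+y\log y-(x+y)\log\tfrac{x+y}2\le(\sqrt x-\sqrt y)^2.$$
Therefore
$$D(T)-D(\widetilde T)\le\varepsilon\big(\sqrt{\phi(a)}-\sqrt{\phi(b)}\big)^2\le\rho+\rho'.$$
With (9), this gives $D(U)-D(\widetilde T)\le2\rho$.

*All coordinates.* Put $V_i=(U_{<i},\widetilde T_{>i})$. By the chain rule,
$$D(U_{\le i},\widetilde T_{>i})-D(U_{<i},\widetilde T_{\ge i})=D(U_i\mid V_i)-D(\widetilde T_i\mid V_i).$$
Given $V_i$, the symbol $\widetilde T_i$ is still obtained by masking $T_i$. So the one-coordinate case bounds the right side by
$$2\,\mathbb E\,\mathrm{KL}\big(\nu_{U_i\mid T_i,V_i}\|Q(\cdot\mid T_i)\big)\le2\,\mathbb E\,\mathrm{KL}\big(\nu_{U_i\mid T,U_{<i}}\|Q(\cdot\mid T_i)\big).$$
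For this inequality, condition on all of $T$, which can only increase the divergence by convexity. Then drop $\widetilde T_{>i}$, which is independent of $U$ given $T$. Now sum over $i$. The differences telescope to $D(U)-D(\widetilde T)$, and the bounds add up by the chain rule. ∎

**Lemma 5.** Let $\iota_1,\dots,\iota_N$ be i.i.d. with finite mean $\bar\iota$. Suppose $\iota_i\le z$ for some $z\ge0$, and $\mathbb Ee^{-\iota_i}\le1$. Then
$$\mathbb P\Big(\sum_i\iota_i\le N\bar\iota/4\Big)\le\exp\Big(-\frac{N\bar\iota}{4(2+z)}\Big).$$

*Proof.* Let $\chi(x)=e^{-x}-1+x$, so that $\mathbb E\chi(\iota_i)\le\bar\iota$. Put $\lambda=1/(2+z)$.

For $x\le0$, the power series gives $\chi(\lambda x)\le\lambda^2\chi(x)$. For $0\le x\le z$, we have $\chi(\lambda x)\le\lambda^2x^2/2$ and $\chi(x)\ge x^2/(2+x)\ge\lambda x^2$. In both cases $\chi(\lambda x)\le\lambda\chi(x)/2$. Hence
$$\mathbb Ee^{-\lambda\iota_i}=1-\lambda\bar\iota+\mathbb E\chi(\lambda\iota_i)\le e^{-\lambda\bar\iota/2}.$$
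Apply Markov's inequality to $e^{-\lambda\sum_i\iota_i}$. ∎

**Lemma 6.** In the one-coin model, with $L$ and $m_0$ as in Section 4.1,
$$J_{m-1}\le3J_{m_0}+me^{-L}.$$

*Proof.* Fix $j\ge1$. After $j$ gold questions, let $\widehat s$ and $v$ be the posterior mean and variance of the skill. By Bayes' rule, the next correctness sign $Z$ changes the mean by $Zv/(1+\widehat sZ)$. Therefore
$$J_{j+1}-J_j=\mathbb E\frac{v^2}{1-\widehat s^{\,2}},$$
where the ratio is zero if $\widehat s=1$.

Put $\ell=\sqrt{2L/j}$. Let $w$ be the posterior probability that $s$ differs by more than $\ell$ from the average of the $j$ observed signs. Hoeffding's inequality gives $\mathbb Ew\le2e^{-L}$.

For independent posterior draws $s,s'$, we have $v=\frac12\mathbb E(s-s')^2$. Except with probability $2w$, $|s-s'|\le\min\{2\ell,s+s'\}$. Hence
$$v\le2\ell\widehat s+w\qquad\text{and}\qquad v\le2\ell^2+w.$$
If $\widehat s\le1/2$, the first bound shows that the ratio is at most $11\ell^2\widehat s^{\,2}+3w$. If $\widehat s>1/2$, then $v\le1-\widehat s^{\,2}$ and the second bound show that it is at most $v\le8\ell^2\widehat s^{\,2}+w$. So
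$$J_{j+1}\le(1+22L/j)J_j+6e^{-L}.$$

If $r=1$, then $m_0=m-1$ and the lemma is immediate. Otherwise $m_0\ge m/2$, and there are $r-1\le m/(50L)$ steps from $m_0$ to $m-1$. The multiplicative factors have product at most $e^{44/50}<3$. The additive terms contribute at most $18(r-1)e^{-L}\le me^{-L}$. ∎
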